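# Exploration by Optimization with Multi-Scale Log-Barriers: Sublogarithmic Regret Rates in Adversarial Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner receives a feedback symbol in place of its loss. Known logarithmic regret bounds for this problem rely on a gap in the environment. We ask what happens when the gap belongs to the game: the learner may play every action, but is compared only with actions of which no two are ever optimal together. The regret is then $O(\log T)$ against every adversary, and we show that infinitely many rates lie below this bound. When the comparators have no tied losses, we determine the minimax regret against adaptive adversaries up to constant factors in every globally observable game. It is $\Theta(1)$, $\Theta(\log\log T)$, or $(\log T)^{\alpha+o(1)}$ for a rational $\alpha\in(0,1]$. Conversely, $\Theta(\log\log T)$ and every such $\Theta((\log T)^\alpha)$ occur in explicit finite games with two comparators. Against oblivious adversaries, only $\Theta(1)$ and $\Theta(\log T)$ occur, and linear programming decides between them.

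## 1 Introduction

**Table 1.** Minimax regret against a tie-free set $S$ of at least two Pareto optimal actions in a globally observable game. The separation $\delta$ and the margin $\gamma$ are given in Definition 1.

| Comparators | Oblivious adversary | Adaptive adversary |
|---|---|---|
| $\delta=0$ | $\Omega(\sqrt T)$ | $\Omega(\sqrt T)$ |
| $\delta>0,\ \gamma<0$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $\delta>0,\ \gamma=0$ | $\Theta(1)$ | $\Theta(1)$, $\Theta(\log\log T)$, or $(\log T)^{\alpha+o(1)}$ with $\alpha\in\mathbb Q\cap(0,1]$ |
| $\delta>0,\ \gamma>0$ | $\Theta(1)$ | $\Theta(1)$ |

A partial monitoring (PM) game consists of a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In round $t\in[T]$, an adversary picks an outcome $x_t\in[d]$ and the learner picks an action $A_t\in[k]$. The learner pays $\mathcal L_{A_tx_t}$ and sees only $\sigma_t=\Phi_{A_tx_t}$. An *adaptive* adversary may use the earlier actions when choosing $x_t$, whereas an *oblivious* adversary fixes the sequence in advance. The regret against action $a$ is
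$$
\mathsf{Reg}_T(a)=\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{ax_t})\Big].
$$

The minimax value of $\max_a\mathsf{Reg}_T(a)$ has order $0$, $\sqrt T$, $T^{2/3}$, or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Logarithmic regret becomes possible in stochastic environments with a positive suboptimality gap $\Delta$ (Komiyama et al., 2015). Tsuchiya, Ito, and Honda (2024) showed that this is compatible with nearly minimax regret against adaptive adversaries, using hybrid log-barrier regularizers and exploration by optimization (ExO). The leading term of their stochastic bound for globally observable games is $c_{\mathcal G}^2k\log T/\Delta^2$, where $c_{\mathcal G}$ depends on the game. Tsuchiya and Ito (2024) replaced the factor $k$ with $\log k$.

These analyses use the gap to pay for exploration. However, a game can supply a gap of its own. In the spam filtering example of Tsuchiya, Ito, and Honda (2024), a sufficiently cheap human inspection beats both automatic labels whenever they are nearly tied. At least one label is therefore clearly suboptimal under every outcome distribution. This suggests the following question:

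> *If the comparators are separated in this way, is the regret against them logarithmic in every environment, and is $\log T$ its true order?*

For $S\subseteq[k]$, let $R_T^{\rm ad}(S)$ and $R_T^{\rm ob}(S)$ be the minimax values of $\max_{a\in S}\mathsf{Reg}_T(a)$ against adaptive and oblivious adversaries. The learner knows $T$ and may play all $k$ actions.

**Contributions of this paper.** The first half of the question has a positive answer. A single log-barrier gives the bound $O(c_{\mathcal G}^2k\log T/\delta^2)$ against every adversary, with the separation $\delta$ of $S$ in place of $\Delta$ (Proposition 4). Our main results concern the second half.

First, we determine $R_T^{\rm ad}(S)$ up to constant factors for every separated, tie-free $S$ (Theorem 5). The algorithm combines log-barriers whose shifts decrease doubly exponentially. We deduce that the regret is $\Theta(1)$, is $\Theta(\log\log T)$, or lies within a factor $\log\log T$ of a positive rational power of $\log T$ (Theorem 7).

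Second, we construct finite games with regret $\Theta(\log\log T)$ and $\Theta((\log T)^\alpha)$ for every rational $\alpha\in(0,1]$ (Theorem 9). The first rate already occurs in a locally observable game with four actions and three outcomes.

Third, we show that the intermediate rates require an adaptive adversary (Theorem 10). Every game in our construction has bounded regret against oblivious adversaries. For the usual regret, the two kinds of adversary give the same order in $T$.

Table 1 summarizes the results. The closest earlier work is by Neu and Zhivotovskiy (2020), who obtain bounded regret under full information when the learner alone may abstain. Appendix A discusses further related work.

## 2 Preliminaries

This section defines the quantities in Table 1 and collects the facts that we use.

**Notation.** Let $\mathcal P_d$ be the set of distributions on $[d]$, and $\mathcal P_J$ the set of distributions on a finite set $J$. We write $\ell_a$ for row $a$ of $\mathcal L$, and $\ell_a\nu$ for an inner product. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the game and $S$. Asymptotic statements are for large $T$.

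Let $P_a\nu$ be the law of $\Phi_{ax}$ when $x\sim\nu$. With $P=P_a\nu$ and $Q=P_a\nu'$, define
$$
\mathrm{KL}_a(\nu,\nu')=\mathrm{KL}(P\|Q),\qquad
\mathrm H_a(\nu,\nu')=\sum_\sigma\big(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)}\big)^2 .
$$
We use Pinsker's inequality and the standard bounds $\frac14\|P-Q\|_1^2\le \mathrm H_a\le\min\{\mathrm{KL}_a,\|P-Q\|_1\}$.

### 2.1 Basic Concepts

The gap of action $a$ is $\Delta_a(\nu)=\ell_a\nu-\min_{a'}\ell_{a'}\nu$, and its cell is $\mathcal C_a=\{\nu:\Delta_a(\nu)=0\}$. Let $\Pi$ be the set of *Pareto optimal* actions, whose cells have dimension $d-1$. These cells cover $\mathcal P_d$.

We assume that the rows of $\mathcal L$ are distinct. For $b\in\Pi$, fix a point $\mu_b$ in the interior of $\mathcal C_b$. It has full support, and $b$ is its only optimal action.

We also assume *global observability*. This provides a function $G:[k]\times\Sigma\to\mathbb R^k$ such that
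$$
\sum_a\big(G(a,\Phi_{ax})_b-G(a,\Phi_{ax})_c\big)=\mathcal L_{bx}-\mathcal L_{cx}
$$
for all $b,c\in\Pi$ and $x\in[d]$ (Lattimore and Szepesvári, 2020, Lemma 4). With $c_{\mathcal G}=\max\{1,k\|G\|_\infty\}$, it follows that for $b,c\in\Pi$,
$$
|(\ell_b-\ell_c)(\nu-\nu')|\le 2c_{\mathcal G}\max_a\|P_a\nu-P_a\nu'\|_1
\le c_{\mathcal G}\sqrt{8\max_a \mathrm{KL}_a(\nu,\nu')}. \tag{1}
$$

Throughout, $S\subseteq\Pi$ and $|S|\ge2$.

**Definition 1.** In the following, $b$ and $c$ range over distinct elements of $S$.

- The *separation* is $\delta=\min_{b,c}\min_\nu\max\{\Delta_b(\nu),\Delta_c(\nu)\}$. The set $S$ is *separated* if $\delta>0$, that is, if its cells are pairwise disjoint.
- The set $S$ is *tie-free* if $\mathcal L_{bx}\ne\mathcal L_{cx}$ for all $b,c,x$.
- Let $f_{bc}(x)=\min\{\mathcal L_{cx'}-\mathcal L_{bx'}:\Phi_{bx'}=\Phi_{bx}\}$. The *margin* is $\gamma=\min_{b,c}\min_{\nu\in\mathcal C_b}f_{bc}\nu$.
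- A pair $(\nu,\nu')$ is a *mimicking pair* if, for some $b,c$, we have $\nu\in\mathcal C_b$, $\ell_c\nu'\le\ell_b\nu'$, and $P_a\nu=P_a\nu'$ for every action $a$ that is optimal at $\nu$.

The value $f_{bc}(x)$ is the largest advantage of $b$ over $c$ that the feedback of $b$ can certify. A mimicking pair satisfies $f_{bc}\nu=f_{bc}\nu'\le0$, so none exists when $\gamma>0$.

**Lemma 2.** *We always have $R^{\rm ob}_T(S)\gtrsim1$. If $S$ is tie-free and not separated, then $R_T^{\rm ob}(S)\gtrsim\sqrt T$.*

The proof is in Appendix B.1. Our lower bounds use randomized adversaries, which are mixtures of deterministic ones.

### 2.2 Examples

**Spam filtering.** The two labels have losses $(0,1)$ and $(1,0)$ and reveal nothing. Inspection costs $c_q\in(0,1/2)$ and reveals the outcome. The two labels form a separated set with $\gamma=-1$, so the minimax regret against them is $\Theta(\log T)$.

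**A game with regret $\Theta(\log\log T)$.** In examples we allow any bounded losses, since an affine rescaling changes only constants. Let $S=\{1,2\}$ and
$$
\mathcal L=\begin{pmatrix}0&0&0\\2&3&-2\\1&1&-1\\-1&1&0\end{pmatrix},\qquad
\Phi=\begin{pmatrix}1&1&2\\1&2&3\\1&1&2\\1&2&3\end{pmatrix}. \tag{2}
$$
The loss difference of any two actions is a function of the feedback of one of them, so the game is locally observable. Actions 1 and 2 are uniquely optimal at outcomes 2 and 3, respectively. On $\mathcal C_1=\{\nu_3\le\frac12,\ \nu_1\le\nu_2\}$ we have $\ell_2\nu\ge\nu_2\ge\frac14$, so $S$ is separated. Section 4.2 shows that $R_T^{\rm ad}(S)\asymp\log\log T$.

### 2.3 Tools

We use two classical facts.

**Hoffman's bound** (Hoffman, 1952). Fix a finite system of linear equations and inequalities on a polytope. If the system is feasible, the distance from any point of the polytope to the solution set is at most a constant times the largest violation at that point. If it is infeasible, compactness bounds the largest violation away from zero.

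**Semialgebraic growth** (see Bochnak et al., 1998). A function defined by polynomial inequalities and quantifiers over the reals is semialgebraic. A positive semialgebraic function on $[1,\infty)$ is asymptotic to $Cu^\beta$ for some $C>0$ and rational $\beta$.

## 3 Exploration by Optimization

This section gives the form of ExO used in all our upper bounds. The method is due to Lattimore and Szepesvári (2020), and its duality with Bayesian information bounds is due to Lattimore and György (2021).

### 3.1 Exploration by Optimization with Shifted Log-Barriers

Fix a comparator set $J\subseteq\Pi$, allowances $\epsilon\in\mathbb R_{\ge0}^J$, and finitely many weights $\beta_j>0$ and shifts $\zeta_j>0$. Our regularizer is $-\Psi$, where
$$
\Psi(q)=\sum_{c\in J}\sum_j\beta_j\log(1+q_c/\zeta_j),\qquad q\in\mathcal P_J. \tag{3}
$$
Let $B=\max\Psi$ and $\mathcal K=\{y\in\mathbb R^J:\langle q,y\rangle\ge\Psi(q)\text{ for all }q\in\mathcal P_J\}$.

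> **Algorithm 1.** Set $y_1=B\mathbf 1$. In round $t$, choose $p\in\mathcal P_k$ and $Y:[k]\times\Sigma\to\mathcal K$ within $1/T$ of the infimum of
> $$
> \max_{c\in J,\,x\in[d]}\Big\{\sum_ap_a\big(\mathcal L_{ax}-\mathcal L_{cx}+Y(a,\Phi_{ax})_c\big)-y_{tc}-\epsilon_c\Big\}. \tag{4}
> $$
> Draw $A_t\sim p$, observe $\sigma_t$, and set $y_{t+1}=Y(A_t,\sigma_t)$.

The increment $y_{t+1}-y_t$ plays the role of a loss estimator, which is allowed to be biased.

A *belief* consists of $q\in\mathcal P_J$ and distributions $\nu_c\in\mathcal P_d$ for $c\in J$. For a belief, define
$$
\bar\nu=\sum_cq_c\nu_c,\qquad
\nu_c^\zeta=\frac{\zeta\bar\nu+q_c\nu_c}{\zeta+q_c},
$$
$$
r_a=\sum_cq_c(\ell_a-\ell_c)\nu_c,\qquad
\mathsf{Inf}_a=\sum_{c,j}\beta_j\mathrm{KL}_a(\bar\nu,\nu_c^{\zeta_j}).
$$

**Lemma 3.** *Suppose that $\min_a(r_a-\mathsf{Inf}_a)\le\langle q,\epsilon\rangle$ for every belief. Then, against any adaptive adversary, Algorithm 1 satisfies $\mathsf{Reg}_n(c)\le B+n\epsilon_c+1$ for all $c\in J$ and $n\le T$.*

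*Proof.* Since $\mathcal K$ is convex, the arrays in braces in (4) form a convex set as $(p,Y)$ varies. By the minimax theorem, we may exchange the infimum with a maximum over distributions on $J\times[d]$, that is, over beliefs.

Fix a belief. For $P_a\bar\nu(\sigma)>0$, let $q^{a,\sigma}_c=q_cP_a\nu_c(\sigma)/P_a\bar\nu(\sigma)$ be the posterior. The averaged objective is
$$
\sum_ap_a\Big(r_a+\sum_\sigma P_a\bar\nu(\sigma)\langle q^{a,\sigma},Y(a,\sigma)\rangle\Big)-\langle q,y_t+\epsilon\rangle .
$$
As $\Psi$ is continuous and concave, $\inf_{y\in\mathcal K}\langle q',y\rangle=\Psi(q')$ for every $q'$. Substitution in (3) gives
$$
\Psi(q)-\sum_\sigma P_a\bar\nu(\sigma)\Psi(q^{a,\sigma})=\mathsf{Inf}_a .
$$
Since $\langle q,y_t\rangle\ge\Psi(q)$, the infimum of (4) is at most zero.

Summing over rounds yields $\mathsf{Reg}_n(c)+\mathbb E[y_{n+1,c}]\le B+n\epsilon_c+n/T$. All vectors in $\mathcal K$ are nonnegative, which completes the proof. ∎

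### 3.2 A Logarithmic Bound

**Proposition 4.** *Let $S$ be separated and $\varepsilon\in(0,\delta]$. For each $T\ge1$, there is an algorithm such that, against any adaptive adversary and for all $a\in\Pi$ and $n\le T$,*
$$
\mathsf{Reg}_n(a)\le\frac{32c_{\mathcal G}^2k\log(1+T)}{\varepsilon^2}+2k+1+\varepsilon n\,\mathbb 1[a\notin S].
$$

*Proof.* Use $J=\Pi$, one barrier with $\zeta=1/T$ and $\beta=32c_{\mathcal G}^2/\varepsilon^2$, and $\epsilon_c=2k/T+\varepsilon\mathbb 1[c\notin S]$.

Given a belief, let $b\in S$ have the smallest gap at $\bar\nu$. Every other element of $S$ has gap at least $\delta$. Since $\sum_cq_c\ell_b(\nu_c-\bar\nu)=0$,
$$
\min_ar_a=\sum_cq_c\big[(\ell_b-\ell_c)(\nu_c-\bar\nu)-\Delta_c(\bar\nu)\big].
$$
If this is at most $\langle q,\epsilon\rangle$, the condition of Lemma 3 holds. Otherwise,
$$
\sum_{c\ne b}q_c\big[(\ell_b-\ell_c)(\nu_c-\bar\nu)-\varepsilon\big]>2k/T .
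$$
Each bracket is at most 2, so some $c$ with $q_c\ge1/T$ has a positive bracket. Then $(\ell_b-\ell_c)(\nu_c^\zeta-\bar\nu)\ge\varepsilon/2$. By (1), some action has $\mathsf{Inf}_a\ge1\ge r_a$, and the condition holds again. ∎

## 4 Adaptive Adversaries

This section determines the minimax regret against adaptive adversaries and identifies its possible rates. We assume that $S$ is separated.

### 4.1 Regret Bounds and Analysis

Let $z_0=\delta/4$ and $z\in(0,z_0]$. For distinct $b,c\in S$, call $(\nu,\nu')$ *$z$-admissible* if $\Delta_b(\nu)\le z$ and $(\ell_c-\ell_b)\nu'\le z$. Define
$$
\kappa_{bc}(z)=\sup_{(\nu,\nu')\ z\text{-admissible}}\ \min_a\frac{\Delta_a(\nu)+z}{\mathrm{KL}_a(\nu,\nu')},
$$
$$
\kappa=\max_{b\ne c}\kappa_{bc},\qquad
\Lambda(u)=\int_0^u\kappa(z_0e^{-s})\,ds .
$$
The ratio is a price per unit of evidence against $\nu'$, as in the stochastic lower bound of Komiyama et al. (2015).

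Each $\kappa_{bc}$ is nondecreasing, and the pair $(\mu_b,\mu_c)$ shows that it is positive. It is bounded by (1), because an admissible pair has $(\ell_c-\ell_b)(\nu-\nu')\ge\delta/2$. Thus $\Lambda$ is increasing, concave, and Lipschitz.

**Theorem 5.** *If $S$ is separated, then $R_T^{\rm ad}(S)\lesssim\Lambda(\log T)$. If $S$ is also tie-free, then*
$$
R_T^{\rm ad}(S)\asymp\Lambda(\log T).
$$

The lower bound needs one hard belief at each scale. The next lemma, proved in Appendix B.2, supplies these beliefs.

**Lemma 6.** *Let $S$ be tie-free and let $b,c\in S$ be distinct. For every sufficiently small $z>0$, there are $\nu_b[z],\nu_c[z]\in\mathcal P_d$ such that, for all $a$,*
$$
(1-z)(\ell_a-\ell_b)\nu_b[z]+z(\ell_a-\ell_c)\nu_c[z]
\ \gtrsim\ \kappa_{bc}(z^2)\,\mathrm{KL}_a(\nu_b[z],\nu_c[z])+z^2 .
$$

*Proof of Theorem 5.* **Upper bound.** Let $z_j=z_0^{2^j}$ and $\beta=32c_{\mathcal G}^2k^2/\delta^2$. Run Algorithm 1 with $J=S$, $\epsilon_c=1/T$, and
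$$
\Psi(q)=\sum_{c\in S}\Big[\beta\log\Big(1+\frac{kq_c}{z_0}\Big)
+\sum_{j\ge0:\ z_j>1/T}\kappa(z_j)\log\Big(1+\frac{kq_c}{z_{j+2}}\Big)\Big].
$$
For $j\ge1$, monotonicity gives $2^j\kappa(z_j)\lesssim\int_{z_j}^{z_{j-1}}\kappa(z)\,dz/z$. Hence
$$
B\lesssim1+\sum_{j:\ z_j>1/T}2^j\kappa(z_j)\lesssim\Lambda(\log T).
$$

It remains to check the condition of Lemma 3 for a belief with $\min_ar_a>1/T$. Write $\Delta_a=\Delta_a(\bar\nu)$, and let $b\in S$ have the smallest gap. Choose $c\ne b$ maximizing $q_c(\ell_b-\ell_c)\nu_c$, and put $\eta=(\ell_b-\ell_c)\nu_c$. Then
$$
1/T<r_b\le kq_c\eta,\qquad 0<\eta\le1 .
$$
Since $r_a=\Delta_a+\min_{a'}r_{a'}$, we obtain
$$
\Delta_b\le kq_c\eta,\qquad r_a\le\Delta_a+kq_c\quad\text{for all }a. \tag{5}
$$

*Case $kq_c>z_0$.* By (5), $\eta\ge\Delta_b/k$. Therefore
$$
(\ell_b-\ell_c)(\nu_c-\bar\nu)=\eta+\Delta_c-\Delta_b\ge\Delta_c/k\ge\delta/k .
$$
The first barrier has shift $z_0/k<q_c$. By (1), it alone gives $\mathsf{Inf}_a\ge1\ge r_a$ for some $a$.

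*Case $z_{j+1}<kq_c\le z_j$.* Here $z_j>1/T$, so $\Psi$ contains the barrier with shift $\zeta=z_{j+2}/k$. The weight of $\bar\nu$ in $\nu_c^\zeta$ is at most $z_{j+2}/z_{j+1}\le z_j$. Together with $\eta>0$ and (5), this shows that $(\bar\nu,\nu_c^\zeta)$ is $z_j$-admissible. By the definition of $\kappa$, some action satisfies
$$
r_a\le\Delta_a+z_j\le\kappa(z_j)\mathrm{KL}_a(\bar\nu,\nu_c^\zeta)\le\mathsf{Inf}_a .
$$

**Lower bound.** Define $\Lambda_{bc}$ from $\kappa_{bc}$ in the same way as $\Lambda$, and choose $b,c$ with $\Lambda_{bc}(\log T)\ge\Lambda(\log T)/k^2$. Fix a constant $z_*>0$ such that Lemma 6 applies on $(0,2z_*]$.

The adversary secretly draws $\xi\in\{b,c\}$ with $\Pr(\xi=c)=z_*$. Let $Z_t$ be the posterior probability of $\xi=c$ given the actions and symbols before round $t$. The adversary can compute $Z_t$ by Bayes' rule. Let $\tau$ be the first time at which $Z_t\notin(T^{-1/4},2z_*)$, capped at $T+1$. The adversary draws
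$$
x_t\sim\nu_\xi[Z_t]\quad(t<\tau),\qquad x_t\sim\mu_\xi\quad(t\ge\tau).
$$

Let $R$ be the worst-case regret of a given algorithm against $S$. The rounds from $\tau$ onward contribute nonnegative expected regret against $\xi$. With $K_t=\mathrm{KL}_{A_t}(\nu_b[Z_t],\nu_c[Z_t])$, Lemma 6 gives
$$
R\gtrsim\mathbb E\sum_{t<\tau}\big(\kappa_{bc}(Z_t^2)K_t+Z_t^2\big). \tag{6}
$$
If the posterior stays in its interval through time $T+1$ with probability at least $1/4$, then $R\gtrsim\sqrt T$ and we are done. Otherwise, since the martingale $Z_t$ exits upward with probability at most $1/2$,
$$
\Pr(Z_\tau\le T^{-1/4})\ge1/4. \tag{7}
$$

Each $K_t$ is finite, so $Z_t>0$. Put $V_t=\log(z_*/Z_t)$. For $t<\tau$, let $P$ and $Q$ be the laws of $\sigma_t$ under $\xi=b$ and $\xi=c$. Given the history and $A_t$, the mean of $V_{t+1}-V_t$ is
$$
\mathrm{KL}\big((1-Z_t)P+Z_tQ\,\|\,Q\big)\le K_t .
$$
Define $w(v)=\kappa_{bc}(z_*^2e^{-2\max\{v,0\}})$ and $\Gamma(v)=\int_0^vw$. The function $\Gamma$ is concave, and $w(V_t)\le\kappa_{bc}(Z_t^2)$ for $t<\tau$. Hence (6) implies
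$$
\mathbb E\,\Gamma(V_\tau)\le\mathbb E\sum_{t<\tau}w(V_t)K_t\lesssim R .
$$

On the other hand, $\Gamma(v)\ge-w(0)e^{-v}$ for all $v$, and $\mathbb Ee^{-V_\tau}=1$. By (7),
$$
\mathbb E\,\Gamma(V_\tau)\ge\tfrac14\Gamma\big(\log(z_*T^{1/4})\big)-w(0)
=\tfrac18\Lambda_{bc}\big(\log(z_0\sqrt T)\big)-O(1).
$$
As $\Lambda_{bc}$ is concave and Lipschitz, $R+1\gtrsim\Lambda(\log T)$. Lemma 2 absorbs the additive constant. ∎

### 4.2 Possible Rates

**Theorem 7.** *Let $S$ be separated and tie-free. If there is no mimicking pair, then $R_T^{\rm ad}(S)\asymp1$. If there is one, then either $R_T^{\rm ad}(S)\asymp\log\log T$, or there is a rational $\alpha\in(0,1]$ such that*
$$
\frac{(\log T)^\alpha}{\log\log T}\lesssim R_T^{\rm ad}(S)\lesssim(\log T)^\alpha .
$$

To prove this, we split the KL divergence into two parts. One comes from symbols whose frequencies differ under $\nu$ and $\nu'$. The other comes from symbols that $\nu'$ cannot produce at all.

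For distinct $b,c\in S$ and a set $I\subseteq[k]$ containing $b$, define the polytope
$$
\mathcal M_{bcI}=\big\{(\nu,\nu'):\ \ell_c\nu'\le\ell_b\nu',\ \ \Delta_a(\nu)=0\text{ and }P_a\nu=P_a\nu'\text{ for all }a\in I\big\}.
$$
Call a symbol $\sigma$ *excluded* for $a$ if $P_a\nu'(\sigma)=0$ throughout this polytope. Let $\pi_a(\nu)$ be the probability of the excluded symbols under $P_a\nu$.

For $u\ge1$, let $\lambda_{bcI}(u)$ be the supremum of all $\lambda\ge0$ for which some point of $\mathcal M_{bcI}$ satisfies
$$
\lambda\big(\mathrm H_a(\nu,\nu')+u\,\pi_a(\nu)\big)<\Delta_a(\nu)\qquad\text{for all }a\notin I, \tag{8}
$$
with $\sup\emptyset=0$. For $a\in I$, both sides of (8) vanish. Put $\lambda(u)=\max_{b,c,I}\lambda_{bcI}(u)$.

**Lemma 8.** *For large $u$,*
$$
\lambda(u)/\log u\ \lesssim\ \kappa(e^{-u})\ \lesssim\ \lambda(u)+u^{-2}.
$$
*If a mimicking pair exists, then also $\kappa(e^{-u})\gtrsim1/u$.*

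The proof is in Appendix B.3.

*Proof of Theorem 7.* A point satisfying (8) is a mimicking pair. If there is none, then $\lambda\equiv0$, and $\Lambda$ is bounded by Lemma 8.

If there is a mimicking pair, taking $I$ to be its set of optimal actions gives $\lambda(u)\gtrsim1/u$. By separation and (1), every point of $\mathcal M_{bcI}$ has $\mathrm H_a\gtrsim1$ for some $a$. Hence $\lambda(u)\lesssim1$. The function $\lambda$ is semialgebraic, so
$$
\lambda(u)\asymp u^{\alpha-1}\qquad\text{for a rational }\alpha\in[0,1].
$$
If $\alpha=0$, Lemma 8 gives $\kappa(e^{-u})\asymp1/u$, and thus $\Lambda(u)\asymp\log u$. If $\alpha>0$, it gives $u^\alpha/\log u\lesssim\Lambda(u)\lesssim u^\alpha$. Theorem 5 completes the proof. ∎

We can now analyze the game (2). It has the mimicking pair $\nu=(0,\frac12,\frac12)$, $\nu'=(\frac12,0,\frac12)$. Every $\mathcal M_{21I}$ is empty, since action 2 reveals the outcome. On $\mathcal M_{12I}$ we have $\nu_3'=\nu_3\le\frac12$ and
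$$
\ell_2\nu'=2(1-2\nu_3')+\nu_2'\le0,
$$
so $\nu_2'=0$. Thus $\pi_2(\nu)\ge\nu_2\ge\frac14$. This gives $\lambda(u)\asymp1/u$ and $R_T^{\rm ad}(S)\asymp\log\log T$.

### 4.3 Games Attaining Every Exponent

**Theorem 9.** *Let $n\ge1$ and $0\le m\le n$ be integers. There is a globally observable game with $n+4$ actions and $n+m+2$ outcomes, together with a separated, tie-free set $S$ of size two and margin zero, such that*
$$
R_T^{\rm ad}(S)\asymp\begin{cases}\log\log T,&m=0,\\ (\log T)^{m/n},&m\ge1.\end{cases}
$$

The game is a chain of $n$ tests. The cost of each test before the last is tied to the probability of the event examined by the next one. The first $m$ tests can detect a change in frequency, and the other $n-m$ can show an excluded symbol.

*Proof.* **Step 1. The game.** The outcomes are $\star$, $\circ$, $\mathsf s_0,\dots,\mathsf s_{n-1}$, and $\mathsf t_0,\dots,\mathsf t_{m-1}$. For a distribution $\nu$, write
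$$
w=1-2\nu(\star),\qquad s_i=\nu(\mathsf s_i),\qquad t_i=\nu(\mathsf t_i).
$$
For $i\ge m$, the outcome $\mathsf t_i$ is absent and $t_i=0$. Primes denote the same quantities under $\nu'$. Let $S=\{b,c\}$, with the following actions.

| Action | Expected loss | Feedback |
|---|---|---|
| $b$ | $0$ | $x$ if $x\in\{\star,\mathsf t_0,\dots,\mathsf t_{m-1}\}$, otherwise a blank |
| $c$ | $3w+4\sum_is_i$ | whether $x=\star$ |
| $a_-$ | $w$ | none |
| $a_0$ | $3w+4s_0-t_0-1+\frac54\nu(\star)$ | none |
| $a_i$, $1\le i<n$ | $2w+4s_i-t_i$ | whether $x\in\{\mathsf s_{i-1},\mathsf t_{i-1}\}$ |
| $a_n$ | $1$ | whether $x\in\{\mathsf s_{n-1},\mathsf t_{n-1}\}$ |

The quantities $w$, $t_i$, and $s_i+t_i$ are expectations of functions of the feedback, so the game is globally observable. Actions $b$ and $c$ are uniquely optimal at $\mathsf s_0$ and $\star$, respectively. The loss of $c$ lies in $\{-3,3,7\}$, so $S$ is tie-free.

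Comparison with $a_-$ gives $\nu(\star)\le\frac12$ on $\mathcal C_b$. The difference $\ell_{a_0}-\ell_c$ equals $\frac14$ at $\star$ and is at most $-1$ elsewhere. Hence $\nu(\star)\ge\frac45$ on $\mathcal C_c$, and $S$ is separated. Moreover, on $\mathcal C_c$,
$$
f_{cb}\nu=3\nu(\star)-7(1-\nu(\star))\ge1 .
$$
Every $\mathcal M_{cbI}$ is therefore empty. On $\mathcal C_b$ we have $f_{bc}\nu=3w\ge0$, with equality at the distribution constructed in Step 3. Thus $\gamma=0$.

**Step 2. Upper bound on $\kappa$.** Put $\alpha=m/n$, and suppose that $(\nu,\nu')\in\mathcal M_{bcI}$ satisfies (8). The feedback of $b$ forces $w'=w\ge0$ and $t_i'=t_i$. The condition $\ell_c\nu'\le0$ then forces $w=0$ and $s_i'=0$ for all $i$. Since $\nu\in\mathcal C_b$,
$$
t_i\le4s_i\quad(0\le i<n),\qquad s_0\ge3/32 .
$$

The event tested by $a_{i+1}$ has probability $s_i+t_i$ under $\nu$ and $t_i$ under $\nu'$. Hence
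$$
\mathrm H_{a_{i+1}}\ge(\sqrt{s_i+t_i}-\sqrt{t_i})^2\ge s_i/20 .
$$
For $i\ge m$, the corresponding symbol is excluded, so $\pi_{a_{i+1}}\ge s_i$. With the convention $s_n=1$, we also have $\Delta_{a_{i+1}}\le4s_{i+1}$. Thus (8) gives
$$
s_{i+1}\gtrsim\lambda s_i\quad(i<m),\qquad s_{i+1}\gtrsim\lambda u\,s_i\quad(m\le i<n).
$$
Iterating from $s_0\gtrsim1$ yields $\lambda^nu^{n-m}\lesssim1$. By Lemma 8, $\kappa(e^{-u})\lesssim u^{\alpha-1}$.

**Step 3. Lower bound on $\kappa$.** Let $z=e^{-u}$ and $\theta=u^{\alpha-1}$. Define $s_0=1/6$ and
$$
s_{i+1}=\theta s_i/4\quad(i<m),\qquad s_{i+1}=\theta u\,s_i/4\quad(m\le i<n).
$$
Since $\theta\le1\le\theta u$ and $\theta^m(\theta u)^{n-m}=1$, we have $s_i\le4^{-i}/6$ for all $i\le n$.

Let $\nu$ put mass $\frac12$ on $\star$, mass $s_i$ on each $\mathsf s_i$ and each existing $\mathsf t_i$, and the remaining mass on $\circ$. This is a distribution because $\sum_is_i\le2/9$. It has $w=0$, lies in $\mathcal C_b$, and satisfies $\Delta_{a_i}(\nu)\ge s_i$ for $1\le i\le n$.

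Obtain $\nu'$ by moving a fraction $1-z$ of the mass of every $\mathsf s_i$ to $\circ$. Then $\ell_c\nu'\le8z/9$, so the pair is $z$-admissible. Actions $b,c,a_-,a_0$ have zero divergence. The other divergences are between Bernoulli distributions:
$$
\mathrm{KL}_{a_{i+1}}=\begin{cases}
\mathrm{kl}\big(2s_i,(1+z)s_i\big)\lesssim s_i,&i<m,\\
\mathrm{kl}(s_i,zs_i)\le us_i,&m\le i<n.
\end{cases}
$$
In both cases, $\theta\,\mathrm{KL}_{a_{i+1}}\lesssim s_{i+1}\le\Delta_{a_{i+1}}(\nu)$. Hence $\kappa(e^{-u})\asymp u^{\alpha-1}$, and Theorem 5 gives the result. ∎

## 5 Oblivious Adversaries

This section shows that only two rates remain when the outcomes are fixed in advance. Ties are allowed here.

### 5.1 Proposed Algorithm

Suppose that $S$ is separated and $\gamma\ge0$. Let $h(n)=(n+n_0)^{0.9}$. We will first choose the constant $n_0$ large, and then choose a constant $p>0$ small.

> **Algorithm 2.** Play in episodes until round $T$. At the start of each episode, draw one of the following options with probability proportional to its weight. Time is counted from the start of the episode.
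>
> - Option $\mathsf A_n$, for $n\ge1$, has weight $n^{-1.7}$. Run the algorithm of Proposition 4 with horizon $n$ and $\varepsilon=\delta n^{-1/3}$.
> - Option $\mathsf B_n$, for $n\ge1$, has weight $n^{-1.05}$. Run the algorithm of Proposition 4 with horizon $n$ and $\varepsilon=\delta/4$.
> - Option $\mathsf C_b$, for $b\in S$, has weight $p$. Play $b$ until the first time $n=\tau_b$ at which $\sum_{t\le n}f_{bc}(x_t)<-h(n)$ for some $c\in S\setminus\{b\}$.

The last stopping rule uses only the feedback of $b$. Against an oblivious adversary, all options face the same sequence. A large gain from an unlikely option can therefore offset the loss from another option. The adversary of Theorem 5 prevents this by reacting to exploration.

### 5.2 Regret Bounds and Analysis

**Theorem 10.** *Let $S$ be separated. Then $R_T^{\rm ob}(S)\asymp1$ if $\gamma\ge0$, and $R_T^{\rm ob}(S)\asymp\log T$ if $\gamma<0$.*

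In particular, the game of Theorem 9 with $m=n=1$ has regret $\Theta(1)$ against oblivious adversaries and $\Theta(\log T)$ against adaptive ones.

*Proof.* **Case $\gamma\ge0$.** Lemma 2 gives the lower bound. For the upper bound, fix $c\in S$ and an episode whose remaining outcome sequence is $x_1,\dots,x_N$. For $n\le N$, let $\bar x_n$ be the empirical distribution of the first $n$ outcomes, and put $D(n)=n\Delta_c(\bar x_n)$.

The regret against $c$ over $n$ rounds equals the regret against the best action minus $D(n)$. Proposition 4 therefore bounds the regret of the first two kinds of option by
$$
\begin{aligned}
\mathsf A_n:&\quad O\big(n^{2/3}\log(n+1)\big)-D(n),\\
\mathsf B_n:&\quad O\big(\log(n+1)\big)-\big(D(n)-\delta n/4\big)_+ .
\end{aligned}
$$
For $n>N$, the same bounds hold without the subtracted terms.

Option $\mathsf C_c$ has zero regret. For $b\ne c$, option $\mathsf C_b$ has regret at most $h(\bar n)+1$, where
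$$
\bar n=\max_{b\in S\setminus\{c\}}\min\{\tau_b-1,N\}.
$$
Here $\tau_b=\infty$ if the stopping rule is never met. Let $W$ be the weighted sum of the regrets of all options. The weighted $O(\cdot)$ terms are summable, so
$$
W\le C_0-G_A-G_B+pk\,(h(\bar n)+1), \tag{9}
$$
where $C_0$ does not depend on $n_0$ or $p$, and
$$
G_A=\sum_{n\le N}n^{-1.7}D(n),\qquad G_B=\sum_{n\le N}n^{-1.05}\big(D(n)-\delta n/4\big)_+ .
$$

*Step 1. Choice of $n_0$.* Suppose that $\tau=\tau_c\le N$. Then $f_{cb}\bar x_\tau<-h(\tau)/\tau$ for some $b$. Since $f_{cb}\nu\ge0$ on $\mathcal C_c$, Hoffman's bound gives $D(\tau)\gtrsim h(\tau)\ge\tau^{0.9}$, with a constant independent of $n_0$. The function $D$ is nonnegative and 1-Lipschitz, with $D(0)=0$. Hence
$$
G_A\ge\tau^{-1.7}D(\tau)^2/2\gtrsim\tau^{0.1}.
$$
Also $\tau\ge n_0^{0.9}$, because $|f_{cb}|\le1$. Choose $n_0$ so that $G_A\ge C_0+1$ whenever $\tau_c\le N$.

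*Step 2. Choice of $p$.* Let $n_1$ be such that $h(n)\le\delta n/2$ for all $n\ge n_1$. For $n_1\le n\le\bar n$, some $b\in S\setminus\{c\}$ satisfies
$$
\Delta_c(\bar x_n)-\Delta_b(\bar x_n)\ge f_{bc}\bar x_n\ge-\delta/2 .
$$
One of these two gaps is at least $\delta$, so $D(n)\ge\delta n/2$. Thus
$$
G_B\ge\frac\delta4\sum_{n_1\le n\le\bar n}n^{-0.05}.
$$
This sum grows like $\bar n^{0.95}$, whereas $h(\bar n)$ grows like $\bar n^{0.9}$. We can therefore choose $p$ so that $pk(h(\bar n)+1)\le1+G_B$ for every $\bar n$.

*Step 3. Summing over episodes.* By (9), $W\le0$ if $\tau_c\le N$. Otherwise, $W\le C_0+1$, and option $\mathsf C_c$, of weight $p$, lasts until the end of the game. In either case, the expected regret of the episode, given its starting time, is at most
$$
\frac{C_0+1}{p}\,\Pr(\text{this episode is the last}\mid\text{its starting time}).
$$
Exactly one episode is the last, so $\mathsf{Reg}_T(c)\le(C_0+1)/p$.

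**Case $\gamma<0$.** Proposition 4 gives the upper bound. By continuity, there are $b,c\in S$ and an interior point $\nu$ of $\mathcal C_b$ with $f_{bc}\nu=-\eta<0$. Move the mass of each symbol of $b$ to an outcome attaining the minimum in $f_{bc}$. This gives $\nu'$ with $P_b\nu'=P_b\nu$ and $(\ell_b-\ell_c)\nu'=\eta$.

Fix an algorithm with worst-case regret $R$, and let $K=1+\lceil4/\eta\rceil$. For $t\le T/K$, let $p_t$ be the probability, under i.i.d. outcomes from $\nu$, that an action other than $b$ is played during $(t,Kt]$.

Consider the oblivious adversary that uses $\nu$ through round $t$, then $\nu'$ through round $Kt$, and then $\mu_c$. Since $b$ cannot distinguish $\nu$ from $\nu'$, the same event has probability $p_t$ against this adversary. The regret against $c$ is consequently at least
$$
-t+(K-1)t(\eta-2p_t).
$$
If $p_t\le\eta/4$, this is at least $t$. Hence $p_t>\eta/4$ whenever $R<t\le T/K$.

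Under $\nu$, every action other than $b$ has a positive gap. Summing over the disjoint intervals with $t=K^j$ gives $R\gtrsim\log(T/R)-O(1)$, and therefore $R\gtrsim\log T$. ∎

## 6 Concluding Remarks

We showed that a gap in the game can replace a gap in the environment, and that $\log T$ is only the largest of the resulting rates. Against adaptive adversaries, finite games realize $\log\log T$ and every rational power of $\log T$ with exponent in $(0,1]$. Against oblivious adversaries, the sign of the margin decides between bounded and logarithmic regret.

Our matching bounds concern the dependence on $T$, and their constants depend on the game. The lower bound in Theorem 5 requires tie-free comparators. For separated sets with ties and $\gamma=0$, we do not prove a matching adaptive lower bound. Finally, although Theorem 5 is exact up to constants, the power law in Theorem 7 leaves a factor of $\log\log T$. We do not determine which corrections within that factor can occur.

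## A Additional Related Work

**Fast rates against adversaries.** Neu and Zhivotovskiy (2020) show that an action unavailable to the comparators can remove the $\sqrt T$ term. Separation is a PM form of their condition that abstention costs less than $1/2$. Perchet and Mannor (2013) distinguish fast and slow approachability under full information. Ito et al. (2026) obtain logarithmic regret under bandit feedback for a different benchmark, the pure-strategy maximin value.

**Other regret criteria.** Koolen (2013) and Lattimore (2015) study trade-offs among the regrets against individual actions, for experts and bandits respectively. Lattimore (2022) finds polynomial PM rates outside the four standard classes by allowing infinitely many outcomes or using Rustichini's regret. The rates in Section 4 all have polynomial exponent zero, so a characterization up to logarithmic factors cannot distinguish them.

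**Incomplete information.** An adversary that holds a secret type and steers the learner's posterior is a standard device from Aumann and Maschler (1995). In that literature, Zamir (1971/72) gave games with cumulative error terms of order $1$, $\log T$, and $\sqrt T$.

## B Deferred Proofs

### B.1 Proof of Lemma 2

Some $b\in S$ is played in the first round with probability at most $1/2$. Under i.i.d. outcomes from $\mu_b$, that round contributes a positive constant to $\mathsf{Reg}_T(b)$, and every later round contributes a nonnegative amount.

For the second claim, take $\nu\in\mathcal C_b\cap\mathcal C_c$ for distinct $b,c\in S$. Put $g=\ell_c-\ell_b$ and $v_x=\nu_xg_x$. Then $\sum_xv_x=0$, and $gv>0$ because there are no ties.

For $\varepsilon\le1/2$, consider i.i.d. outcomes from $\nu_\pm=\nu\pm\varepsilon v$. Since $b$ and $c$ are optimal at $\nu$, the regret against $b$ under $\nu_+$ plus the regret against $c$ under $\nu_-$ is at least
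$$
\varepsilon\sum_{t=1}^T\big(gv+\mathbb E_+[\ell_{A_t}v]-\mathbb E_-[\ell_{A_t}v]\big)
\ge\varepsilon T\big(gv-O(\varepsilon\sqrt T)\big).
$$
The last step uses $\mathrm{KL}(\nu_+\|\nu_-)\lesssim\varepsilon^2$ and Pinsker's inequality. Take $\varepsilon$ to be a sufficiently small multiple of $T^{-1/2}$. ∎

### B.2 Proof of Lemma 6

**Step 1. Construction.** Let $g=\ell_c-\ell_b$. Choose $\rho\in(0,1]$ such that $|g_x|\ge\rho$ for all $x$ and $(\ell_a-\ell_b)\mu_b\ge\rho$ for all $a\ne b$. Put $M=8/\rho$ and $\eta=M^2z$. Assume that $\eta\le1/2$ and $z^2\le z_0$.

Choose a $z^2$-admissible pair $(\nu,\nu')$ with
$$
\kappa_{bc}(z^2)\mathrm{KL}_a(\nu,\nu')\le2(\Delta_a(\nu)+z^2)\quad\text{for all }a. \tag{10}
$$
Define a distribution by $\nu''_x\propto\nu'_x(1-\eta\operatorname{sign}g_x)$. Its normalizing constant lies in $[1-\eta,1+\eta]$. Since $z^2\le\eta\rho/4$,
$$
g\nu''\le\frac{z^2-\eta\rho}{1+\eta}\le-\frac{\eta\rho}2=-4Mz .
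$$
Set
$$
\nu_b[z]=(1-Mz)\nu+Mz\mu_b,\qquad \nu_c[z]=(1-Mz)\nu''+Mz\mu_b .
$$

**Step 2. Bounding the regret.** Let $r_a$ be the left-hand side in the lemma. Since $Mz\le1/2$, we have $g\nu_c[z]\le-Mz$. Thus $r_b\ge Mz^2\ge\Delta_b(\nu)+z^2$.

For $a\ne b$,
$$
(\ell_a-\ell_b)\nu_b[z]\ge(1-Mz)(\Delta_a(\nu)-z^2)+8z\ge\Delta_a(\nu)/2+7z .
$$
Also $(\ell_a-\ell_c)\nu_c[z]\ge-1$. Consequently,
$$
r_a\ge(\Delta_a(\nu)+z^2)/4\qquad\text{for every }a. \tag{11}
$$

**Step 3. Bounding the divergence.** Let $P,Q,Q''$ be the feedback laws of $a$ under $\nu,\nu',\nu''$. The laws $Q$ and $Q''$ have the same support, on which $|Q/Q''-1|\le4\eta$. The variational formula for the KL divergence gives
$$
\mathbb E_P\log\frac Q{Q''}\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\frac Q{Q''}\le\mathrm{KL}(P\|Q)+16\eta^2,
$$
where we used $\mathbb E_Q[Q/Q'']=1+\mathbb E_{Q''}[(Q/Q''-1)^2]$. By joint convexity,
$$
\mathrm{KL}_a(\nu_b[z],\nu_c[z])\le\mathrm{KL}(P\|Q'')\le2\mathrm{KL}_a(\nu,\nu')+16M^4z^2 .
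$$
Combining this with (10), (11), and the boundedness of $\kappa_{bc}$ proves the lemma. ∎

### B.3 Proof of Lemma 8

Throughout, $z=e^{-u}$.

**Step 1. Upper bound.** Put $\theta=\kappa(z)/2$. We may assume that $\theta\ge u^{-2}$. Choose $b,c$ and a $z$-admissible pair $(\nu,\nu')$ such that
$$
\theta\,\mathrm{KL}_a(\nu,\nu')\le\Delta_a(\nu)+z\quad\text{for all }a. \tag{12}
$$
One of the $k+1$ intervals $(z^{6^{-i}},z^{6^{-i-1}}]$, for $0\le i\le k$, contains none of the gaps $\Delta_a(\nu)$. Write this interval as $(\zeta^6,\zeta]$. Then $\zeta^6\ge z$ and $\log(1/\zeta)\asymp u$.

Let $I=\{a:\Delta_a(\nu)\le\zeta^6\}$, which contains $b$. For $a\in I$, (12) and Pinsker's inequality give $\|P_a\nu-P_a\nu'\|_1\le2u\zeta^3$. Thus $(\nu,\nu')$ violates the constraints of $\mathcal M_{bcI}$ by $O(u\zeta^3)$. For large $u$, this polytope is nonempty, and Hoffman's bound gives a point $(\tilde\nu,\tilde\nu')$ in it at distance $O(u\zeta^3)$.

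Fix $a\notin I$. Since $\Delta_a(\nu)>\zeta$, we have $\Delta_a(\tilde\nu)\ge\Delta_a(\nu)/2$. The triangle inequality for the Hellinger distance gives
$$
\mathrm H_a(\tilde\nu,\tilde\nu')\lesssim\mathrm{KL}_a(\nu,\nu')+u\zeta^3 .
$$
The excluded symbols have probability $\pi_a(\nu')=O(u\zeta^3)$ under $\nu'$. If $\pi_a(\nu)\ge\zeta^2$, data processing gives
$$
\mathrm{KL}_a(\nu,\nu')\ge\pi_a(\nu)\log\frac{\pi_a(\nu)}{e\,\pi_a(\nu')}\gtrsim u\,\pi_a(\nu).
$$
Whether or not $\pi_a(\nu)\ge\zeta^2$, it follows that $u\pi_a(\tilde\nu)\lesssim\mathrm{KL}_a(\nu,\nu')+u\zeta^2$. Using (12) and $\theta\lesssim1$, we obtain
$$
\theta\big(\mathrm H_a(\tilde\nu,\tilde\nu')+u\pi_a(\tilde\nu)\big)\lesssim\Delta_a(\nu)+z+u\zeta^2\lesssim\Delta_a(\tilde\nu).
$$
Hence $\lambda(u)\gtrsim\theta$.

**Step 2. Lower bound in terms of $\lambda$.** Fix $b,c,I$ for which $\lambda_{bcI}$ is positive, and put $\theta=\lambda_{bcI}(u)/2$. Separation and (1) give $\theta\lesssim1$.

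Consider the supremum of $\min_{a\notin I}\Delta_a(\nu)$ over the points of $\mathcal M_{bcI}$ that satisfy (8) with $\lambda=\theta$. This is a positive semialgebraic function of $u$. There is therefore a constant $M>0$ such that, for large $u$, one of these points has $\Delta_a(\nu)\ge u^{-M}$ for all $a\notin I$.

Mix this point with a fixed point in the relative interior of $\mathcal M_{bcI}$, giving weight $u^{-M-1}$ to the latter. Call the result $(\nu,\nu')$. By convexity, $\mathrm H_a+u\pi_a$ increases by $O(u^{-M})$. The gaps are linear on $\mathcal C_b$, so each decreases by at most a factor of two. Thus
$$
\theta\big(\mathrm H_a(\nu,\nu')+u\pi_a(\nu)\big)\lesssim\Delta_a(\nu)\quad\text{for all }a. \tag{13}
$$
In addition, every symbol that is not excluded now has probability $\gtrsim u^{-M-1}$ under $\nu'$.

Let $\nu''=(1-z)\nu'+z\nu$. The pair $(\nu,\nu'')$ is $z$-admissible. With $P=P_a\nu$ and $Q=P_a\nu''$, write
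$$
\mathrm{KL}_a(\nu,\nu'')=\sum_\sigma\Big[P(\sigma)\log\frac{P(\sigma)}{Q(\sigma)}-P(\sigma)+Q(\sigma)\Big].
$$
An excluded symbol has $Q(\sigma)=zP(\sigma)$ and contributes at most $uP(\sigma)$. For the other symbols, we use
$$
x\log(x/y)-x+y\lesssim\big(1+\log_+(x/y)\big)(\sqrt x-\sqrt y)^2 .
$$
This inequality follows by continuity in $x/y$, after checking the limits at $0$, $1$, and $\infty$. Replacing $\nu'$ by $\nu''$ does not increase $\mathrm H_a$. Hence
$$
\mathrm{KL}_a(\nu,\nu'')\lesssim(\log u)\,\mathrm H_a(\nu,\nu')+u\pi_a(\nu).
$$
By (13), $\kappa(z)\gtrsim\theta/\log u$.

**Step 3. Lower bound from a mimicking pair.** Given a mimicking pair $(\nu,\nu')$, again put $\nu''=(1-z)\nu'+z\nu$. The pair $(\nu,\nu'')$ is $z$-admissible. Actions that are optimal at $\nu$ have zero divergence. Every other action has a fixed positive gap and divergence at most $\log(1/z)=u$. Therefore $\kappa(z)\gtrsim1/u$. ∎
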